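# Induction without a Calendar: Exchangeable Credence Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of inductive inference of Gilboa, Samuelson and Schmeidler, an agent puts weights on conjectures and discards those that are refuted. We ask what follows if her weights do not change when the periods are relabeled. For a Bayesian, this symmetry is the classical ground for induction. In general, it allows exactly those comparisons between equally large sets of outcomes that ignore the order of the data and satisfy an acyclicity condition. With at least three outcomes, or with no explanatory variables, it therefore allows every order-independent ranking of single outcomes. Some induction nevertheless survives. Suppose there are two outcomes and no explanatory variables, and compare two sequences in which an outcome has different interior frequencies. The agent's long-run belief interval for that outcome can lie entirely lower where the outcome is more frequent. However, the gap between the intervals is at most the geometric mean of their widths, divided by the square root of the odds ratio of the frequencies. This constant is the best possible.

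## 1 Introduction

A standard justification for learning from experience appeals to symmetry. If a Bayesian regards the dates of her observations as irrelevant, de Finetti's theorem implies that she acts as though she were sampling from an unknown distribution. Seeing an outcome can then only make her more confident that she will see it again.¹

Consider a loan officer who reviews one file after another and predicts whether each borrower will default. The files have been shuffled, so she has no reason to treat the tenth differently from the thousandth. She need not be a Bayesian, however. She may rely on analogies, on rules that tolerate exceptions, and on theories that say nothing about most files. Does the shuffling still commit her to expect more defaults after she has seen more defaults?

Gilboa, Samuelson and Schmeidler [10], hereafter GSS, provide a model in which this question can be posed. Their agent spreads credence over *conjectures*, which are sets of states of the world, and predicts by adding the weights of the conjectures that survive. They show that fixed weights can mimic history-dependent ones, and they give conditions under which case-based conjectures eventually outweigh Bayesian ones. Both arguments use the calendar. The first employs conjectures that speak at a single history. The second employs conjectures that link two named periods. An agent who treats all periods alike must give zero weight to each of these. One might therefore expect symmetry to remove the model's flexibility and to protect Bayesian reasoning.

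It does much less. Sections 2 and 3 set out the model and exhibit a symmetric agent who always bets on the rarer outcome. Section 4 characterizes the comparisons that symmetric agents can make between equally large sets of outcomes: they must ignore the order of past cases and satisfy an acyclicity condition, and nothing else is required. Over a finite horizon, the same conditions characterize strictly monotone rankings of all sets of outcomes. Over an infinite horizon, that extension can fail.

Section 5 turns to the long run. Any rule satisfying the two conditions can be given an arbitrarily small weight and still overrule any exchangeable prior, at every state that is not eventually constant. We then specialize to two outcomes and no explanatory variables. The agent's long-run odds can be any positive continuous function of the observed frequency. Her belief *intervals*, which also record the weight of the conjectures that remain silent, are constrained. We bound the extent to which they can move against the evidence, and show that the constant in the bound cannot be improved.

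The closest earlier work is that of Epstein and Seo [7]. They show that a belief function satisfying symmetry and a further independence axiom is a mixture of i.i.d. belief functions. To our knowledge, the predictions allowed by symmetry alone have not been characterized.²

> ¹ See de Finetti [4]. In inductive logic this consequence is called the principle of instantial relevance (Gaifman [8], Humburg [12]).
>
> ² Walley [17] and de Cooman and Miranda [2] distinguish symmetric beliefs from a belief that the process is symmetric. Our assumption is of the first kind. De Cooman, Quaeghebeur and Miranda [3] prove a de Finetti theorem under the second, and Epstein and Seo [6] give generalizations of de Finetti's theorem for multiple priors. Gong and Meng [11] study other anomalies of non-additive updating. Martin et al. [13] approach induction through possibility measures, given a statistical model.

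## 2 The Framework

### 2.1 The Environment

We use the model of GSS. In each period $t\in\mathbb N=\{0,1,\dots\}$ the agent sees a characteristic $x\in X$ and then an outcome $y\in Y$. Both sets are finite and nonempty, and $M=|Y|\ge2$. A *case* is an element of $Z=X\times Y$, and $d=|Z|$. The set of states is $\Omega=Z^{\mathbb N}$.

A period-$t$ history $h$ lists $t$ cases and the current characteristic. Let $[h]$ be the set of states that begin with $h$, and let $[h,S]$ be the subset in which the period-$t$ outcome lies in $S\subseteq Y$.

A *database* $n\in\mathbb N^Z$ records how often each case has occurred. Its size is $|n|=\sum_z n_z$, and $e_{xy}$ is the database consisting of the single case $(x,y)$. There are at most $(t+1)^d$ databases of size $t$. A history has *type* $(n,x)$ if its past cases form the database $n$ and its current characteristic is $x$. When $|X|=1$ we omit $x$.

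### 2.2 Predictions

The set $\mathcal A$ of conjectures consists of the Borel subsets of $\Omega$. Those that are unrefuted at $h$ and predict an outcome in $S$ form the set

$$\mathcal A(h,S)=\{A\in\mathcal A:\ \varnothing\ne A\cap[h]\subseteq[h,S]\}.$$

A *credence function* $\varphi$ is a finite nonzero measure on $\mathcal A$.³ At $h$, the agent ranks sets of outcomes by

$$v_h(S)=\varphi(\mathcal A(h,S)).$$

Up to normalization, $v_h$ is a belief function, obtained by Dempster's rule of conditioning [5, 15].

It is often easier to work with the weight of the conjectures that rule out a set $T$, namely $\rho_h(T)=\varphi(\{A:A\cap[h,T]=\varnothing\})$. We have

$$v_h(Y\setminus T)=\rho_h(T)-\rho_h(Y).\tag{1}$$

> ³ As in GSS, the domain of $\varphi$ is generated by the sets $\mathcal A(h,S)$, $\{A\}$ and $\{\{\omega\}:\omega\in A\}$. It is invariant under finite permutations of periods and contains the event "$A$ meets $C$" for every cylinder $C$. On closed conjectures, these last events generate it. All the conjectures we construct are closed, so their distributions are credence functions in this sense.

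### 2.3 Exchangeability

A permutation of finitely many periods acts on states, and hence on conjectures. We call $\varphi$ *exchangeable* if it is invariant under every such permutation. Individual conjectures may still distinguish among periods. However, a conjecture other than $\varnothing$ and $\Omega$ that concerns only finitely many periods has infinitely many relabelings, and so has weight zero.

Let $\varphi$ be exchangeable. The weight of the conjectures compatible with a finite sequence of cases depends only on the database $n$ of that sequence. Denote it by $F(n)$. At a history of type $(n,x)$,

$$v_h(Y\setminus\{y\})=v_h(Y)-F(n+e_{xy}).\tag{2}$$

## 3 Special Cases

In this section $|X|=1$ and $Y=\{0,1\}$. By (2), the agent strictly favors outcome 1 at $n$ if and only if $F(n+e_1)>F(n+e_0)$.

### 3.1 Bayesian Reasoning

A credence function is *Bayesian* if it is carried by the single-state conjectures. If it is also exchangeable, de Finetti's theorem makes $F(n)$ a mixture of products $a_0^{n_0}a_1^{n_1}$ with $a_0+a_1=1$. The belief functions of Epstein and Seo [7] give the same formula with $a_0+a_1\ge1$. In either case, the Cauchy–Schwarz inequality yields

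$$F(n+2e_0)\,F(n+2e_1)\ge F(n+e_0+e_1)^2 .$$

Hence an agent who favors 1 continues to do so when a 0 in her data is replaced by a 1.

### 3.2 Rules with Exceptions

**Example 1** Toss a fair coin for each period to obtain a sequence of guesses $\xi_0,\xi_1,\dots$. Consider the conjecture "these guesses are right, except for at most one unexpected 0 and at most one unexpected 1." The distribution of this conjecture is an exchangeable credence function. With $t=|n|$, it gives $F(n)=2^{-t}(1+n_0)(1+n_1)$, and so

$$v_h(\{1\})=2^{-t-1}n_0(1+n_1),\qquad v_h(\{0\})=2^{-t-1}n_1(1+n_0).$$

The difference is $2^{-t-1}(n_0-n_1)$. The agent always favors the outcome she has seen less often. After an unbroken run of 1's, she gives no weight at all to conjectures that predict another 1. ■

## 4 Which Predictions Does Exchangeability Allow?

### 4.1 Assumptions

We return to general $X$ and $Y$. A *prediction rule* specifies, for each history $h$ and each $m$, a weak order $\succsim_h$ on the $m$-element subsets of $Y$. A credence function *generates* the rule if $v_h$ represents these orders at every $h$.

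**Assumption 1 (Order invariance)** *The relation $\succsim_h$ depends only on the type $(n,x)$ of $h$.*

To state the second assumption, imagine that the agent edits a database. She covers up the outcome of one case, looks at the remaining cases, and replaces the covered outcome by one that she doubts no more. Formally, for $y\ne y'$, draw an arrow

$$n+e_{xy}\ \longrightarrow\ n+e_{xy'}\qquad\text{if}\qquad Y\setminus\{y\}\ \succsim_{n,x}\ Y\setminus\{y'\}.$$

The arrow is *strict* if the comparison is strict.

**Assumption 2 (Acyclicity)** *No directed cycle of arrows contains a strict arrow.*

For a violation, let $X=\{a,b\}$ and $Y=\{0,1\}$. Suppose that after one $a$-case the agent expects a $b$-case to have the same outcome, whereas after one $b$-case she expects an $a$-case to have the opposite outcome. The four databases with one case of each kind then form a cycle of strict arrows.

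### 4.2 Result

**Proposition 1** *A prediction rule is generated by an exchangeable credence function if and only if it satisfies Assumptions 1 and 2. In that case the credence function can be chosen so that, at every period-$t$ history $h$,*

$$v_h(\{y\})\ge(t+2)^{-C}\ \text{ for all }y,\qquad v_h(S)-v_h(S')\ge(t+2)^{-C}\ \text{ whenever }S\succ_hS',\tag{3}$$

*where $C$ depends only on $|X|$ and $|Y|$.*

Necessity is simple, since $F$ cannot decrease along an arrow. The difficulty in the converse is that a conjecture introduced for the sake of one history comes with all of its relabelings, and these go on speaking at later histories. Correcting their errors period by period may require infinite total weight.

The proof therefore uses conjectures of the form "my guesses are almost always right, or else almost always wrong," with various allowances for exceptions. The tally of right guesses and the tally of wrong guesses add up to the database. This allows a signed combination of such conjectures to isolate one database exactly. We then remove the negative weights by adding conjectures whose total support for a set depends only on its size and on the period.

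**Corollary 1** *Suppose that $|Y|\ge3$ or $|X|=1$. Assign an arbitrary weak order on $Y$ to each type $(n,x)$. Some exchangeable credence function ranks the single outcomes accordingly at every history.*

**Proof.** If $|Y|\ge3$, make the agent indifferent among all sets of any given size $m\ge2$. No arrow is then strict. If $|Y|=2$ and $|X|=1$, the databases of a given size lie on a line, and arrows join neighbors. A cycle must cross each of its edges in both directions, so none of its arrows is strict. ■

### 4.3 Case-Based Reasoning

Without memory decay, the case-based reasoner of GSS scores a set $S$ by $\sum_{i<t}s(x_i,x_t)\mathbf 1\{y_i\in S\}$, where $s$ is a similarity function. Suppose that $s$ is symmetric. Assign to each database the sum of $s(x_i,x_j)$ over its unordered pairs of cases with equal outcomes. This sum weakly increases along every arrow and strictly increases along strict ones. Both assumptions therefore hold. An exchangeable agent gives no weight to the case-based conjectures of GSS, yet she can reproduce this reasoner's prediction rule exactly.

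### 4.4 Sets of Different Sizes

A weak order on all subsets of $Y$ is *strictly monotone* if it ranks each set strictly above its proper subsets. When $|Y|=2$, Proposition 1 already covers such orders, by (3). For larger $Y$ we have the following.

**Proposition 2** *Fix $\bar t<\infty$, and let a strictly monotone weak order on $2^Y$ be given at each history of periods $0,\dots,\bar t$. These orders are represented by an exchangeable credence function if and only if they satisfy Assumptions 1 and 2.*

The credence function here is exchangeable over all periods, but it is asked to match only finitely many rankings. This restriction cannot be dropped.

**Example 2** Let $|X|=1$ and $Y=\{1,2,3,4\}$. In even periods, rank the sets from bottom to top as follows: $\varnothing$; then $\{1\}$; then the nonempty subsets of $\{2,3,4\}$, by size; then all remaining sets, by size. In odd periods, interchange 1 and 4. These orders are strictly monotone and order invariant. They are acyclic, because in even periods no arrow lowers the number of 1's and every strict arrow raises it, and similarly for 4's in odd periods.

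Suppose an exchangeable $\varphi$ represents them all. Put $a(n)=F(n)-F(n+e_1)$ and $b(n)=F(n)-F(n+e_4)$. Belief functions are supermodular, so in even periods $a(n)=v_h(\{2,3,4\})\ge3v_h(\{1\})$ and

$$b(n)=v_h(\{1,2,3\})\ge v_h(\{1,2\})+v_h(\{1,3\})-v_h(\{1\})\ge\tfrac53a(n).$$

In odd periods, $a(n)\ge\frac53b(n)$. Since $a(n)+b(n+e_1)=b(n)+a(n+e_4)$, for even $t=|n|$ we obtain

$$b(n+e_1)\ge\tfrac25b(n)+\tfrac53b(n+e_4).$$

Applying this at $n=ie_1+(t-i)e_4$ for $i=0,\dots,t$ gives

$$a((t+1)e_1)\ge b((t+1)e_1)\ge\tfrac25\left(\tfrac53\right)^tb(te_4).$$

The symmetric inequality holds for odd $t$. The positive sequence $b(0),a(e_1),b(2e_4),\dots$ is thus unbounded, contradicting the finiteness of $\varphi$. ■

## 5 Dynamics of Exchangeable Reasoning

### 5.1 Is Bayesian Reasoning Still Fragile?

GSS [10, Section 4.1.4] show that a nondegenerate i.i.d. prior almost surely loses its influence to suitably weighted case-based conjectures, and remark that exchangeable priors should fare similarly. The prior's competitor there depends on the calendar. The next result shows that it need not.

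Let $\mathcal B(h)=\{\{\omega\}:\omega\in[h]\}$ be the surviving Bayesian conjectures. Let $\mathcal R(h)=\bigcup_{S\subsetneq Y}\mathcal A(h,S)$ be all surviving conjectures that say something about the next outcome.

**Proposition 3** *Let a prediction rule satisfy Assumptions 1 and 2, and let $\psi$ be an exchangeable credence function that generates it and satisfies (3). Let $\mu$ be any exchangeable Bayesian credence function, let $\varepsilon>0$, and put $\varphi=\mu+\varepsilon\psi$. Along every state that is not eventually constant,*

$$\frac{\varphi(\mathcal B(h_t))}{\varphi(\mathcal R(h_t))}\to0,$$

*and from some period on $\varphi$ agrees with every strict comparison that the rule makes at $h_t$.*

**Proof.** Fix $m$. At least two different cases occur infinitely often, so for large $t$ the past cases of $h_t$ have at least $\binom tm$ distinct orderings. The corresponding sets $\mathcal B(h)$ are disjoint and have equal weight. Hence $\varphi(\mathcal B(h_t))=O(t^{-m})$. The contribution of $\mu$ to any $v_{h_t}(S)$ is no larger. Take $m>C$ and use (3). ■

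### 5.2 How Strong Can Counter-Induction Be?

From now on $|X|=1$ and $Y=\{0,1\}$. The agent of Example 1 leans against the data, but at interior frequencies her odds approach one to one. This is not a general constraint.

**Proposition 4** *Let $|X|=1$ and $Y=\{0,1\}$. For every continuous $\theta:[0,1]\to(0,1)$ there is an exchangeable credence function such that*

$$\frac{v_h(\{1\})}{v_h(\{0\})+v_h(\{1\})}-\theta\!\left(\frac{n_1}{t}\right)\to0$$

*as $t\to\infty$, uniformly over period-$t$ histories.*

Thus an exchangeable agent may give odds of nine to one against whichever outcome has occurred nine times out of ten.

### 5.3 What Is Left of Induction?

The odds ignore the surviving conjectures that allow both outcomes. To take these into account, define for $F(n)>0$ the lower and upper probabilities of outcome 1:

$$\ell(n)=\frac{v_h(\{1\})}{F(n)},\qquad u(n)=1-\frac{v_h(\{0\})}{F(n)}.$$

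The width $u(n)-\ell(n)$ is the share of surviving credence that is silent. By (2),

$$F(n+e_1)=u(n)F(n),\qquad F(n+e_0)=(1-\ell(n))F(n).\tag{4}$$

De Finetti's theorem still applies to the predictions of the conjectures, and it implies that long runs cannot be too implausible.

**Lemma 1** *If $\varphi$ is exchangeable and $F(n)>0$, then for every integer $m\ge1$,*

$$F(n+me_1)\ge\ell(n)^mF(n),\qquad F(n+me_0)\ge(1-u(n))^mF(n).$$

**Proof.** Fix a period-$t$ history $h$ with database $n$, and draw $A$ from $\varphi$ conditioned on $A\cap[h]\ne\varnothing$. For $i\ge t$, let $J_i$ indicate that every state in $A\cap[h]$ has outcome 1 in period $i$. The infinite sequence $(J_i)$ is exchangeable with mean $\ell(n)$. By de Finetti's theorem it is a mixture of i.i.d. sequences, so Jensen's inequality gives $\Pr(J_t=\dots=J_{t+m-1}=1)\ge\ell(n)^m$. On this event, $A$ is compatible with $h$ followed by $m$ ones. The second inequality is symmetric. ■

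**Proposition 5** *Let $|X|=1$ and $Y=\{0,1\}$, and let $\varphi$ be exchangeable. Let $\omega,\omega'$ be states along which $F$ stays positive and in which outcome 1 has limiting frequencies $0<p<p'<1$. Put $\ell=\liminf\ell(n)$ and $u=\limsup u(n)$ along $\omega$, and define $\ell',u'$ likewise along $\omega'$. Then*

$$\ell-u'\ \le\ \sqrt{\frac{p(1-p')}{p'(1-p)}}\ \sqrt{(u-\ell)(u'-\ell')}.\tag{5}$$

The left side is positive when the whole long-run interval lies lower at the state with more 1's. If the agent's beliefs converge to a single probability at *either* state, this is impossible. Otherwise she must pay for it with silence. When $p=1/4$ and $p'=3/4$, for instance, the gap is at most one third of the geometric mean of the widths.

One might suspect that a better argument would replace the right side of (5) by zero. In fact its constant cannot be lowered for any pair of frequencies.

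**Proposition 6** *Let $|X|=1$, $Y=\{0,1\}$, $0<p<p'<1$ and $0<\kappa<1$. There is an exchangeable credence function, carried by finite conjectures and with $F>0$ everywhere, with the following properties. Its belief intervals converge to one interval $[\ell,u]$ along every state with frequency $p$, and to one interval $[\ell',u']$ along every state with frequency $p'$. The gap $\ell-u'$ is positive and exceeds $\kappa$ times the right side of (5).*

## 6 Concluding Remarks

### 6.1 Symmetry and Induction

The Bayesian argument for induction uses two premises: dates are irrelevant, and every conjecture answers every question. Corollary 1 shows how little the first achieves alone. Proposition 5 shows that, for binary outcomes, the long-run conclusion weakens gradually as the second is relaxed.

### 6.2 Open Questions

We have not characterized rankings of sets of different sizes over an infinite horizon when $|Y|\ge3$. Example 2 shows that, at least with four outcomes, further conditions are needed. Also, Proposition 6 approaches the constant in (5) with narrow intervals. We do not know the largest gap that is possible for prescribed widths.

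## 7 Appendix: Proofs

### 7.1 Proof of Proposition 1

*Necessity.* If $h$ and $h'$ have the same type, a permutation of past periods maps $\mathcal A(h,S)$ onto $\mathcal A(h',S)$. This gives Assumption 1. By (2), $F$ weakly increases along arrows and strictly increases along strict arrows. This gives Assumption 2.

Sufficiency rests on the following lemma. Put $C_0=2dM+2d+3$.

**Lemma 2** *Let $V(n)$ and $U(n,x,T)$, for $2\le|T|\le M-1$, be real numbers of absolute value at most $(|n|+2)^{-C_0}$. There are an exchangeable credence function and numbers $b(t,m)$ such that, at every period-$t$ history of type $(n,x)$,*

$$\rho_h(\{y\})=b(t,1)+V(n+e_{xy}),$$

$$\rho_h(T)=b(t,|T|)+U(n,x,T)\qquad(2\le|T|\le M-1),$$

*and $v_h(\{y\})\ge M^{-1}(t+1)^{-2}$ for all $y$.*

**Proof.** *Step 1: The conjectures.* Draw guesses $\xi_0,\xi_1,\dots$ independently and uniformly from $Y$. Period $i$ is a *hit* if its outcome is $\xi_i$, and a *miss* otherwise. For finite, downward closed sets $D,D'\subseteq\mathbb N^Z$, let

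$$A(D,D')=\{\omega:\text{the misses of }\omega\text{ form a database in }D,\text{ or its hits form a database in }D'\}.$$

This is a closed set with an exchangeable distribution. A finite sequence of cases is compatible with it if and only if that sequence's misses form a database in $D$ or its hits form a database in $D'$. Indeed, one can continue with hits only, or with misses only.

Fix a period-$t$ history $h$ of type $(n,x)$ and a nonempty $T\subseteq Y$. Let $N$ and $N'$ be the databases of past misses and past hits, so that $N+N'=n$. Define

$$Q=\{N+\mathbf 1\{y\ne\xi_t\}e_{xy}:y\in T\},\qquad Q'=\{N'+\mathbf 1\{y=\xi_t\}e_{xy}:y\in T\}.$$

Then $A(D,D')$ is disjoint from $[h,T]$ if and only if $Q\cap D=\varnothing$ and $Q'\cap D'=\varnothing$.

We use the sets $D(r,R)=\{j:|j|<r\}\cup R$, where $r\ge0$ and $R$ is a set of at most $M$ databases of size $r$. For each $r$ there are at most $(r+2)^{dM}$ choices of $R$. Write $I_{r,R}(Q)=\mathbf 1\{Q\cap D(r,R)=\varnothing\}$. A unit of weight on the distribution of $A(D(r,R),D(r',R'))$ contributes

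$$E\big[I_{r,R}(Q)\,I_{r',R'}(Q')\big]\tag{6}$$

to $\rho_h(T)$.

*Step 2: Isolating a database.* Call a member of $Q$ *lowest* if no member has smaller size. The function

$$\alpha_j=I_{|j|,\varnothing}-I_{|j|,\{j\}}$$

indicates that $j$ is a lowest member of its argument. For a database $k$, put

$$\sigma_k=E\sum_{j+j'=k}\alpha_j(Q)\,\alpha_{j'}(Q').$$

If $T=\{y\}$, then $Q$ and $Q'$ each have one member, and these add up to $n+e_{xy}$. If $|T|\ge2$, the only lowest member of $Q'$ is $N'$. In that case the only lowest member of $Q$ is $N$ when $\xi_t\in T$, while all the points $N+e_{xy}$, $y\in T$, are lowest when $\xi_t\notin T$. Hence

$$\sigma_k=\begin{cases}\mathbf 1\{n+e_{xy}=k\},&T=\{y\},\\[4pt] \dfrac{|T|}M\,\mathbf 1\{n=k\}+\Big(1-\dfrac{|T|}M\Big)\displaystyle\sum_{y\in T}\mathbf 1\{n+e_{xy}=k\},&|T|\ge2.\end{cases}\tag{7}$$

Next, for $x^*\in X$ and $2\le|T^*|\le M-1$, let

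$$\beta_{j,x^*,T^*}=\sum_{Y\setminus T^*\subseteq S\subseteq Y}(-1)^{|S\cap T^*|}\,I_{|j|+1,\{j+e_{x^*y}:\,y\in S\}}.$$

By inclusion–exclusion, $\beta_{j,x^*,T^*}(Q)$ indicates that $Q$ has no member of size at most $|j|$ and that $\{y:j+e_{x^*y}\in Q\}=T^*$. This requires $Q$ to have two lowest members. It follows that $|T|\ge2$, $\xi_t\notin T$ and $Q=\{N+e_{xy}:y\in T\}$. The coordinatewise minimum of two distinct members of this set is $N$. Thus $j=N$, $x^*=x$ and $T^*=T$. These conditions are also sufficient, so

$$\sigma_{k,x^*,T^*}:=E\sum_{j+j'=k}\beta_{j,x^*,T^*}(Q)\,\alpha_{j'}(Q')=\Big(1-\frac{|T^*|}M\Big)\mathbf 1\{(n,x,T)=(k,x^*,T^*)\}.\tag{8}$$

Define

$$W(n,x,T)=\frac{|T|}MV(n)+\Big(1-\frac{|T|}M\Big)\sum_{y\in T}V(n+e_{xy}).$$

By (7) and (8), the combination

$$\sum_kV(k)\,\sigma_k+\sum_{k,x^*,T^*}\frac{U(k,x^*,T^*)-W(k,x^*,T^*)}{1-|T^*|/M}\,\sigma_{k,x^*,T^*}\tag{9}$$

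equals $V(n+e_{xy})$ when $T=\{y\}$, and equals $U(n,x,T)$ when $2\le|T|\le M-1$.

*Step 3: Making the weights nonnegative.* Expand (9) into terms of the form (6). The coefficients do not depend on $h$ or $T$. The terms with a given pair $(r,r')$ arise from $|j'|=r'$ and $|j|\in\{r-1,r\}$. There are $O((r+r'+2)^{2d})$ such terms, each with coefficient $O((r+r'+2)^{-C_0})$.

Let $\bar\gamma(r,r')$ be the sum of the absolute values of these coefficients, and let $\gamma(r,R,r',R')$ be the net coefficient of (6). Give the distribution of $A(D(r,R),D(r',R'))$ the weight

$$\gamma(r,R,r',R')+\bar\gamma(r,r')\ \ge\ 0.$$

Summed over $R$ and $R'$, these weights are $O((r+r'+2)^{-3})$. The total weight is therefore finite, and the expansion converges absolutely.

The terms $\gamma$ contribute (9) to $\rho_h(T)$. The terms $\bar\gamma$ contribute

$$\sum_{r,r'}\bar\gamma(r,r')\,E\Big[\sum_RI_{r,R}(Q)\sum_{R'}I_{r',R'}(Q')\Big].$$

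The collection of admissible sets $R$ is invariant under all permutations of the databases of size $r$. Hence $\sum_RI_{r,R}(Q)$ depends only on how many members of each size $Q$ has, and likewise for $Q'$. These numbers are determined by $t$, $|T|$, $|N|$ and $\mathbf 1\{\xi_t\in T\}$. Now $|N|$ is binomial with parameters $t$ and $1-1/M$, whatever the history, and $\xi_t$ is uniform and independent of it. The contribution thus depends only on $t$ and $|T|$.

Finally, for each $r\ge0$, add weight $(r+1)^{-2}$ on the distribution of $A(D(r+1,\varnothing),\varnothing)$, the conjecture that there are at most $r$ misses. By the same argument, its contribution to $\rho_h(T)$ depends only on $t$ and $|T|$. When $r=|N|\le t$, this conjecture allows only the outcome $\xi_t$. Hence $v_h(\{y\})\ge M^{-1}(t+1)^{-2}$. ■

*Sufficiency.* Let $P(k)$ be the number of databases reachable from $k$ by arrows, including $k$ itself.⁴ Then $1\le P(k)\le(|k|+2)^d$. The function $P$ weakly decreases along arrows, and by Assumption 2 it strictly decreases along strict arrows. Since the orders are complete,

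$$Y\setminus\{y\}\succsim_{n,x}Y\setminus\{y'\}\iff P(n+e_{xy})\ge P(n+e_{xy'}).\tag{10}$$

Apply Lemma 2 with $V(k)=P(k)(|k|+2)^{-C_0-d}$ and

$$U(n,x,T)=2^{-M}(|n|+2)^{-C_0}\,\#\{T':|T'|=|T|,\ Y\setminus T\succsim_{n,x}Y\setminus T'\}.$$

By (1), the resulting credence function generates the rule. Strict comparisons hold with margin at least $\min\{(t+3)^{-C_0-d},\,2^{-M}(t+2)^{-C_0}\}$. Together with the bound on $v_h(\{y\})$, this gives (3) for a suitable $C$. ■

> ⁴ Passing from acyclicity to a potential is a standard step in the theory of ordinal potential games; see Monderer and Shapley [14] and Voorneveld and Norde [16].

### 7.2 Proof of Proposition 2

Necessity is proved as before. For sufficiency, given $\varnothing\ne T\subsetneq Y$, let $B(n,x,T)$ be the set of states that have no initial segment whose database dominates $n+e_{xy}$ coordinatewise for some $y\in T$. This conjecture is closed and invariant under finite permutations. When $T=\{y\}$ it depends only on $k=n+e_{xy}$, and we call it $B(k)$.

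A finite sequence whose database $k$ dominates none of the points $n+e_{xy}$, $y\in T$, is compatible with $B(n,x,T)$. If $k\ge n$, continue forever with a case $(x,y^*)$, where $y^*\notin T$. If $k_z<n_z$ for some $z$, continue forever with a case other than $z$.

Consequently, $B(n,x,T)$ allows every outcome before period $|n|$, and it is unrefuted in period $|n|$. In that period it excludes exactly $T$ at histories of type $(n,x)$. At any other type it excludes at most one outcome, because two distinct points $n+e_{xy}$ determine $n$ and $x$.

Start with unit weight on $\Omega$, which keeps $Y$ strictly on top at all histories. Suppose the rankings before period $t$ have been matched. We match period $t$ by adding conjectures $B(n,x,T)$ with $|n|=t$. This changes neither the earlier rankings nor the period-$t$ values $\rho_h(Y)$.

Take $P$ as in (10). For each type $(n,x)$ with $|n|=t$, choose a positive function $f_{n,x}$ that represents $\succsim_{n,x}$ on the nonempty proper subsets of $Y$ and satisfies $f_{n,x}(Y\setminus\{y\})=P(n+e_{xy})$. For large $\Lambda$, the ranking of proper subsets is represented by⁵

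$$v^*_{n,x}(S)=\Lambda^{f_{n,x}(S)}-\rho_h(Y)\quad(S\ne\varnothing),\qquad v^*_{n,x}(\varnothing)=0.$$

By strict monotonicity, for nonempty proper $S$ its Möbius transform satisfies

$$m^*_{n,x}(S):=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}v^*_{n,x}(S')=(1+o(1))\Lambda^{f_{n,x}(S)}\qquad(\Lambda\to\infty).$$

Let $m_{n,x}(S)$ be the existing weight of the conjectures that allow exactly the outcomes in $S$ at a history of this type. For $1\le|S|\le M-2$, add the weight $m^*_{n,x}(S)-m_{n,x}(S)$ on $B(n,x,Y\setminus S)$. It is positive for large $\Lambda$. We now have $v_h=v^*_{n,x}$ on all sets of size at most $M-2$.

Consider a database $k$ of size $t+1$. It refutes a newly added $B(n,x,Y\setminus S)$ only if $k=n+e_{xy}$ with $S\subsetneq Y\setminus\{y\}$, in which case $f_{n,x}(S)<P(k)$. The total weight refuted by $k$ is thus $o(\Lambda^{P(k)})$. Raise it to exactly $\Lambda^{P(k)}$ by adding weight on $B(k)$. This conjecture is refuted by no other database of size $t+1$, and in period $t$ it supports no set of size at most $M-2$. By (1), $v_h=v^*_{n,x}$ now holds on sets of size $M-1$ as well. The construction ends after $\bar t+1$ steps, with finite total weight. ■

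> ⁵ Representing a single ranking by a belief function with rapidly increasing values is the method of Wong et al. [18]; see also GSS [10, Proposition 4]. Here the values must also fit together across histories.

### 7.3 Proof of Proposition 4

Put $\Delta(p)=(1-p)\theta(p)+p(1-\theta(p))$ and $H(p)=\int_0^p(1-2\theta)/\Delta$. For $z\in\mathbb R_+^2$, define $G(z)=|z|\exp H(z_1/|z|)$, with $G(0)=0$. At $z\ne0$, writing $p=z_1/|z|$, differentiation gives

$$\partial_0G(z)=\frac{e^{H(p)}\,\theta(p)}{\Delta(p)},\qquad\partial_1G(z)=\frac{e^{H(p)}\,(1-\theta(p))}{\Delta(p)}.$$

Both are positive continuous functions of $p\in[0,1]$.

Draw guesses as in Lemma 2, and independently draw $\lambda\ge0$ with $\Pr(\lambda\ge s)=1/(1+s)$. Let $\varphi$ be the distribution of $A(\{j:G(j)\le\lambda\},\varnothing)$. This conjecture allows exactly the outcome 1 if and only if $\xi_t=1$ and $G(N)\le\lambda<G(N+e_0)$. Therefore

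$$v_h(\{1\})=\frac12\,E\left[\frac{G(N+e_0)-G(N)}{(1+G(N))(1+G(N+e_0))}\right].$$

Each $N_y$ is binomial with parameters $n_y$ and $1/2$. By Hoeffding's inequality, $|N_y-n_y/2|\le t^{2/3}$ for both $y$, except on an event of probability at most $4\exp(-2t^{1/3})$. On that exceptional event the fraction lies in $[0,1]$. Off it, the fraction equals $(1+o(1))\,\partial_0G(n)/G(n/2)^2$ uniformly in $n$, and this is of order $t^{-2}$. Thus

$$v_h(\{1\})=(1+o(1))\frac{\partial_0G(n)}{2G(n/2)^2}.$$

The same formula holds for $v_h(\{0\})$ with $\partial_1G$ in place of $\partial_0G$, and the result follows. ■

### 7.4 Proof of Proposition 5

We may assume that $g=\ell-u'>0$, so that $\ell>0$ and $u'<1$. Fix $0<\varepsilon<\min\{\ell,1-u'\}$. Let $\Gamma$ and $\Gamma'$ be the paths in $\mathbb N^2$ traced by the databases along $\omega$ and $\omega'$.

We build a third path that zigzags between them. Start at a distant point of $\Gamma$. Some point of $\Gamma'$ has the same number of 0's, and since $p'>p$ it has more 1's. Move there by a run of 1's. Some point of $\Gamma$ then has the same number of 1's and more 0's. Move there by a run of 0's, and repeat.

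If we start far enough out, each run of 1's begins at a database with $\ell(n)\ge\ell-\varepsilon$, and each run of 0's begins at one with $u(n)\le u'+\varepsilon$. Lemma 1 gives a constant $c_1>0$ such that, at every corner $k$ of the zigzag,

$$F(k)\ge c_1(\ell-\varepsilon)^{k_1}(1-u'-\varepsilon)^{k_0}.$$

On the other hand, applying (4) along $\Gamma$ gives a constant $c_2$ such that

$$F(k)\le c_2(u+\varepsilon)^{k_1}(1-\ell+\varepsilon)^{k_0}\qquad(k\in\Gamma),$$

and similarly along $\Gamma'$. Each of the two paths contains infinitely many corners. Taking $|k|$-th roots, letting $|k|\to\infty$ and then letting $\varepsilon\to0$, we get

$$\ell^{\,p}(1-u')^{1-p}\le u^p(1-\ell)^{1-p},\qquad\ell^{\,p'}(1-u')^{1-p'}\le(u')^{p'}(1-\ell')^{1-p'}.$$

The left sides are positive, so $\ell<1$ and $u'>0$. Taking logarithms,

$$(1-p)\log\frac{1-u'}{1-\ell}\le p\log\frac u\ell,\qquad p'\log\frac\ell{u'}\le(1-p')\log\frac{1-\ell'}{1-u'}.$$

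The bounds $1-1/z\le\log z\le z-1$ now yield

$$\frac{(1-p)\,g}{1-u'}\le\frac{p\,(u-\ell)}\ell,\qquad\frac{p'g}\ell\le\frac{(1-p')(u'-\ell')}{1-u'}.$$

Multiplying these inequalities gives (5). ■

### 7.5 Proof of Proposition 6

We add two credence functions of the same form. One will dominate at frequency $p$ and the other at frequency $p'$.

*Step 1: A building block.* Fix $\eta\in(0,1)$, positive probabilities $\pi_0,\pi_1,\pi_2$ summing to one, and full-support distributions $r_0,r_1,r_2$ on $Y$. Assign each period independently to class $b\in\{0,1,2\}$ with probability $\pi_b$. Given the classes, draw independent sequences $\xi^1,\xi^2,\dots$ with independent entries, using $r_b$ in periods of class $b$. Independently, draw an integer $K\ge1$ with $\Pr(K=m)$ proportional to $m^{\eta-3}$.

The conjecture consists of the states that agree with one of $\xi^1,\dots,\xi^K$ on class 0, with a possibly different one of them on class 1, and with $\xi^1$ on class 2. It has at most $K^2$ states, and its distribution is exchangeable.⁶

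Fix outcomes $y_0,\dots,y_{t-1}$ with database $n$. Let $s_b$ be the product of $r_b(y_i)$ over the periods $i<t$ of class $b$. Then

$$F(n)=E[s_2\Psi(s_0,s_1)]>0,\qquad\text{where }\Psi(s,s')=E\big[(1-(1-s)^K)(1-(1-s')^K)\big].$$

Up to the normalizing constant of $K$, the ratio $\Psi(s,s')/(s^{1-\eta}s')$ equals

$$\sum_{m\ge1}s\,(ms)^{\eta-2}\,\big(1-(1-s)^m\big)\,\frac{1-(1-s')^m}{ms'}.$$

Write this sum as an integral over $w>0$, with $m=\lceil w/s\rceil$. The integrand is at most $\min\{w^{\eta-1},w^{\eta-2}\}$, which is integrable. The ratio is therefore bounded on $(0,1]^2$. As $s\to0$ and $s'/s\to0$, the integrand tends to $w^{\eta-2}(1-e^{-w})$. By dominated convergence, the ratio tends to a constant $L>0$.

Let $q=\sum_b\pi_br_b$. For $c\in\{0,1\}$, put

$$a^c(y)=q(y)+\pi_c\big(r_c(y)^{1-\eta}-r_c(y)\big).$$

Since $\Psi$ is symmetric, a change of measure gives

$$F(n)=a^c(0)^{n_0}a^c(1)^{n_1}\ \tilde E\left[\frac{\Psi(s_c,s_{1-c})}{s_c^{1-\eta}\,s_{1-c}}\right].\tag{11}$$

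Under $\tilde E$ the classes remain independent, and a period with outcome $y$ has class $b$ with probability $\tilde\pi_b(y)=\pi_br_b(y)^{1-\eta\mathbf 1\{b=c\}}/a^c(y)$.

The expectation in (11) is bounded uniformly in $n$, for both values of $c$. Moreover, suppose that $t\to\infty$ and $n/t\to(p_0,p_1)$. By the weak law of large numbers under the new measure, $-t^{-1}\log s_b$ converges in probability to

$$\chi_b=\sum_yp_y\,\tilde\pi_b(y)\log\frac1{r_b(y)}>0.$$

It follows that

$$\chi_c<\chi_{1-c}\quad\Longrightarrow\quad F(n)=(L+o(1))\,a^c(0)^{n_0}a^c(1)^{n_1}.\tag{12}$$

*Step 2: Parameters.* Let $z=p/(1-p)$ and $z'=p'/(1-p')$. Since $z'>z$, there are arbitrarily small numbers with

$$0<\gamma_1<\gamma_2<\gamma_3<\gamma_4<\gamma_1z'/z.$$

For the first block and the second (primed) block, respectively, set

$$\pi_0=\delta(1+\gamma_2),\quad\pi_1=\frac{\delta(1+\gamma_1)}z;\qquad\pi_0'=\delta(z'+\gamma_3),\quad\pi_1'=\delta\Big(1+\frac{\gamma_4}{z'}\Big).$$

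Here $\delta>0$ is small enough that all four numbers are below $1/10$. Substitution verifies that

$$z\pi_1<\pi_0,\qquad\pi_0'<z'\pi_1',\tag{13}$$

$$z\pi_1>\delta(1-z)+z\pi_1',\qquad\delta(1-z')+\pi_0'>\pi_0.\tag{14}$$

In both blocks let $r_b(b)=\varepsilon$ and $r_b(1-b)=1-\varepsilon$ for $b=0,1$. Write

$$\lambda=\varepsilon\log\frac1\varepsilon,\qquad\tau=\frac{1-\varepsilon}{\lambda}\log\frac1{1-\varepsilon},$$

so that $\tau\to0$ as $\varepsilon\to0$. Choose the class-2 distributions so that $q(1)=\frac12$ in the first block and $q'(1)=\frac12-\eta\lambda\delta$ in the second. For small $\eta$ this is possible with full support, because classes 0 and 1 together have probability below $1/5$.

*Step 3: Limits.* Fix $\varepsilon$ and let $\eta\to0$. In the first block,

$$a^c(c)=q(c)+\eta\lambda\pi_c+O(\eta^2),\qquad a^c(1-c)=q(1-c)+\eta\lambda\tau\pi_c+O(\eta^2),\tag{15}$$

and $\chi_b\to2\lambda\pi_b(p_b+\tau p_{1-b})$ for $b=0,1$. The same formulas hold with primes in the second block.

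Take $\varepsilon$ small, and then $\eta$ small. By (13), implication (12) applies to the first block with $c=1$ at frequency $p$, and to the second block with $c=0$ at frequency $p'$.

To compare the blocks, use (15) to obtain

$$\sum_yp_y\log a^c(y)=-\log2+2\eta\lambda\,\pi_c(p_c+\tau p_{1-c})+O(\eta^2),$$

$$\sum_yp_y\log a'^{\,c}(y)=-\log2+2\eta\lambda\big[\delta(p_0-p_1)+\pi_c'(p_c+\tau p_{1-c})\big]+O(\eta^2).$$

At frequency $p$, with $c=1$, the first expression exceeds the second, by the first inequality in (14). The upper bound from (11) then makes the second block exponentially negligible. At frequency $p'$, with $c=0$, the second inequality in (14) makes the first block exponentially negligible.

Let $\varphi$ be the sum of the two blocks. Its function $F$ is asymptotic to $L\,a^1(0)^{n_0}a^1(1)^{n_1}$ along every sequence of databases of growing size with limiting frequency $p$. At frequency $p'$ it is asymptotic to $L\,a'^{\,0}(0)^{n_0}a'^{\,0}(1)^{n_1}$. By (4), the belief intervals converge, with

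$$[\ell,u]=[1-a^1(0),\,a^1(1)],\qquad[\ell',u']=[1-a'^{\,0}(0),\,a'^{\,0}(1)].$$

By (15), up to terms of order $\eta^2$,

$$\ell-u'=\eta\lambda\big(\delta-\tau(\pi_1+\pi_0')\big),\qquad u-\ell=\eta\lambda(1+\tau)\pi_1,\qquad u'-\ell'=\eta\lambda(1+\tau)\pi_0'.$$

Letting $\eta\to0$ and then $\varepsilon\to0$, we find

$$\frac{\ell-u'}{\sqrt{(u-\ell)(u'-\ell')}}\ \longrightarrow\ \frac\delta{\sqrt{\pi_1\pi_0'}}=\sqrt{\frac z{(1+\gamma_1)(z'+\gamma_3)}}.$$

If the $\gamma_i$ were chosen small enough, this limit exceeds $\kappa\sqrt{z/z'}$. Since $\sqrt{z/z'}$ is the constant in (5), the proof is complete. ■

> ⁶ The lists of sequences are random codes in the sense of information theory. The exponent $1-\eta$ plays the role of the parameter in Gallager's bound [9]; see Cover and Thomas [1] for background on random coding.
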